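# Patient Agents Can Learn on Strips and on the Square Lattice

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the game of Hann-Caruthers, Pan and Tamuz, in which privately informed agents watch their network neighbors and choose when to take an irreversible action. Learning in this game is known to fail on the line and to succeed on directed regular trees. We show that it requires neither rapid growth nor many channels of communication. For symmetric binary signals of any precision, on every strip of width at least three and on the square lattice, sufficiently patient agents have a Bayes-Nash equilibrium in which every agent is eventually correct with probability arbitrarily close to one. No equilibrium on any network gives its worst-off agent appreciably more utility.

## 1 Introduction

Someone who is considering an irreversible purchase can learn a great deal by letting her neighbors go first. But somebody has to move, and those who follow may add no information of their own. Whether a large population ends up choosing well then depends on who observes whom.

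Hann-Caruthers, Pan and Tamuz (2024), henceforth HPT, introduced a model of this problem. On the line, they bound the probability of error away from zero, uniformly over equilibria and discount factors. On directed regular trees, they show that errors vanish in symmetric equilibria as agents become patient. Their explanation is geometric: a linear network has few routes for information and these are easily blocked, whereas an expanding network has many. They leave open what happens on networks with cycles, even those that resemble the line.

We show that this explanation does not extend beyond trees. Suppose that signals are symmetric and binary, and replace the line by three parallel lines joined by rungs. Patient agents then have an equilibrium in which each of them is very likely to be eventually correct. The same holds on every wider strip, on the product of the line with any finite connected graph that is not complete, and on the square lattice.

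The mechanism uses irreversibility. An agent who has adopted can reveal nothing further, so a row of adopters acts as a wall. Agents behind such a wall cannot wait to see how things turn out elsewhere. They can therefore be induced to reveal their signals even when the public evidence is overwhelming. A long sequence of small tests, conducted behind a wall, produces one adoption that is almost conclusive. Meanwhile a third lane stays open, so a failed test does not cut the network.

Our results concern the existence of equilibria. The equilibria are spatially periodic, but agents play different roles in them. We do not settle the ladder, which is the strip of width two, or the case of general signals.

### 1.1 Related literature

HPT is the closest work. Besides the results above, they show that agents of high degree learn at suitable discount factors when beliefs are nonatomic. They also show that learning on the line is possible if incentives are ignored. Our networks are undirected, have bounded degree and grow at most quadratically.

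Chamley and Gale (1994) and Chamley (2004) study delay when all actions are public. We borrow from them the idea that optimists randomize until they are indifferent to waiting, and that waiting is worthwhile only if some news could reverse the decision.

Our test abandons a hypothesis after a long run of contrary signals. This device is due to Cover (1969). Drakopoulos, Ozdaglar and Tsitsiklis (2013) adapt it to agents who observe two predecessors. In both constructions the decision rules are imposed, whereas here they must be best responses.

When the order of moves is fixed, Acemoglu et al. (2011) obtain learning from bounded signals on certain random networks. Sugano (2026) and Chen (2026) obtain it on specially built deterministic networks. As in Sugano's construction, our agents supply information only on events of small probability, so the suppliers also learn. Mossel, Sly and Tamuz (2015) prove learning on undirected networks of bounded degree when actions are reversible.

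## 2 Model

The agents are the vertices of a locally finite network $G$. The state $\theta\in\{H,L\}$ is uniform. Each agent receives a high or low private signal. Signals are independent given $\theta$, and each matches it with probability $q\in(1/2,1)$.

In each period $t=0,1,\ldots$, an agent who has not yet adopted may do so, knowing her signal and her neighbors' earlier actions. If agent $i$ adopts in period $\tau_i$, she receives $\delta^{\tau_i}$ in state $H$ and $-\delta^{\tau_i}$ in state $L$. Never adopting yields zero. Agents may randomize privately. As in HPT, *equilibrium* means Bayes-Nash equilibrium.

Write $\mathbb P_H$ and $\mathbb P_L$ for probability conditional on the state. The probability that $i$ is *eventually correct* is
$$p_i=\tfrac12\mathbb P_H[\tau_i<\infty]+\tfrac12\mathbb P_L[\tau_i=\infty].$$

Put $\bar q=1-q$, $\alpha=q/\bar q$ and $d=q-\bar q=q^2-\bar q^2$. For an event $E$, let
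$$\Lambda(E)=\mathbb P_H[E]/\mathbb P_L[E],\qquad \Delta(E)=\mathbb P_H[E]-\mathbb P_L[E].$$

For a graph $F$, the undirected network $\mathbb Z\times F$ joins $(x,y)$ to $(x\pm1,y)$, and to $(x,y')$ whenever $y'$ is adjacent to $y$. We call $\{x\}\times F$ a *column* and $\mathbb Z\times\{y\}$ a *lane*. When $F$ is a path with $w$ vertices, this is the strip of width $w$.

## 3 Results

### 3.1 The probability of being eventually correct

**Theorem 1.** *Fix $q\in(1/2,1)$ and a finite connected graph $F$ that is not complete. For every $\eta>0$ and all $\delta$ sufficiently close to one, the game on $\mathbb Z\times F$ has an equilibrium in which $p_i\ge1-\eta$ for every agent $i$.*

All of these networks are quasi-isometric to the line, where HPT rule out learning. Some, such as the product of the line with a 4-cycle, are also vertex-transitive. Large-scale geometry therefore does not determine whether learning is possible.

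**Theorem 2.** *Fix $q\in(1/2,1)$. For every $\eta>0$ and all $\delta$ sufficiently close to one, the game on $\mathbb Z^2$ has an equilibrium in which $p_i\ge1-\eta$ for every agent $i$.*

Neither conclusion holds for all equilibria. For a fixed $\eta$, the equilibria we construct have errors that stay bounded away from zero as $\delta\to1$.

### 3.2 Welfare

An isolated agent has expected utility $(2q-1)/2$. Our equilibria improve on this by nearly the largest factor that can be guaranteed to everyone.

**Theorem 3.** *Fix $q\in(1/2,1)$. In every equilibrium, on every directed or undirected network and for every $\delta$, some agent has expected utility at most $(2q-1)/(2q)$. The equilibria of Theorems 1 and 2 can be chosen so that every agent has expected utility at least $(2q-1)/(2q)-\eta$.*

## 4 Equilibria on strips and on the lattice

This section explains the construction. The proofs are in the appendices.

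We place *stations* periodically, at distances of order $1/(1-\delta)$. Each occasionally runs a test. A successful test ends in an *announcement*, an adoption that everyone then copies. The right half of a station on the strip of width three begins as follows.

```
S S G B T T T G B T T T G ...     S seed     G gate
. . W W W W W W W W W W W ...     B buffer   T tester
. . . . . . . . . . . . . ...     W wall
```

A seed with a high signal adopts at once with a small probability. If the other seed also has a high signal, she follows, and the test begins with likelihood ratio $\alpha^2$.

In each round a gate adopts, and then the wall agents adopt one after another. When the wall reaches a tester, she adopts if her signal is high or if the previous tester has adopted. The next gate thus learns only whether some tester had a high signal. If none did, the test stops. Otherwise it continues with a larger likelihood ratio.

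Announcements from other stations take time to arrive. An agent with nothing else to wait for adopts if her likelihood ratio exceeds a threshold $\kappa$, which in equilibrium is slightly below $\alpha$. We choose the rounds so that a failure leaves a likelihood ratio between $1/\alpha$ and $\kappa/\alpha$. Incentives then work as follows.

- Gates and wall agents adopt because the test would stop without them.
- A tester who waits learns only about her own round, since a successful round seals her in. The rounds are short enough that this news cannot outweigh a high signal.
- Agents outside the wall wait, however optimistic they are. The result arrives quickly, and a failure would change their decision.

Two difficulties remain. First, we know the threshold only approximately, and an integer number of testers may leave no margin for error. We therefore let some testers randomize.

Second, a false announcement cannot be copied forever, because a long silence is strong evidence for $L$. We prescribe play only up to certain deadlines and obtain the rest from a fixed point theorem. The deadlines vary across the network so that, before her deadline, no agent observes this unspecified play.

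## 5 Conclusion

With symmetric binary signals, three lanes suffice for patient agents to learn in equilibrium. On the ladder our walls would cut the network, and the question of HPT remains open there. Also open are general signal distributions, lattices of dimension three and higher, and learning in symmetric equilibria. Our strategies prescribe behavior off the equilibrium path, and we have not examined refinements.

## Appendix A. Stations

Let $G=\mathbb Z\times F$. Either $F$ is as in Theorem 1 and $\nu=1$, or $F=\mathbb Z$ and $\nu=2$. Fix $o\in F$ that is not adjacent to all the other vertices, with $o=0$ if $\nu=2$. Write $v_x=(x,o)$.

We choose, in this order, a small $\rho>0$, a large integer $M$, and $\delta$ close to one. Put
$$\zeta=e^{-\rho M},\qquad \omega=M^{-4}.$$
A parameter $\varepsilon$ ranges over $[\varepsilon_-,\varepsilon_+]=[c_-\rho^\nu,c_+\rho^\nu]$. The constants $c_\pm$ depend only on $q$ and are chosen in Appendix D.

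In expansions in $\rho$ and $\varepsilon$, implied constants depend only on $q$. Elsewhere they may also depend on $\rho$. The letter $C$ denotes a sufficiently large integer that may depend on $q,F,\rho,M$, but not on $\delta$.

Define
$$\gamma(\mu)=\frac{1-\mu q}{1-\mu\bar q},\qquad \kappa=\alpha\gamma(\varepsilon)=\alpha\big(1-d\varepsilon+O(\varepsilon^2)\big).$$
The function $\gamma$ decreases from $1$ to $1/\alpha$ on $[0,1]$.

**Roles.** A station has *seeds* $v_0,v_1$ and two halves, exchanged by $x\mapsto1-x$. We describe the right half. It has rounds $r=1,\ldots,R$ of sizes $n_r$. Let
$$g_1=t_1=2,\qquad g_{r+1}=g_r+n_r+2,\qquad t_{r+1}=t_r+n_r+4,\qquad T_0=t_{R+1}.$$
The *gates* are $v_{g_1},\ldots,v_{g_{R+1}}$. Round $r$ has a *buffer* $v_{g_r+1}$ and *testers* $v_{g_r+1+k}$, numbered $k=1,\ldots,n_r$. Its *wall* consists of the agents $(g_r+j,y)$ with $0\le j\le n_r+1$ and $y$ adjacent to $o$. The *members* of the station are the agents with these roles, together with their neighbors.

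Up to period $T_0$, agents adopt only as follows.

**(R1)** A seed with a high signal adopts in period 0 with probability $\varepsilon$. Failing that, she adopts in period 1 if the other seed adopted in period 0.

**(R2)** Gate $r$ adopts in period $t_r$ if her left neighbor adopted in period $t_r-1$.

**(R3)** A wall agent in column $g_r+j$ adopts in period $t_r+j+1$ if her predecessor adopted in period $t_r+j$. The predecessor is the gate when $j=0$, and the left neighbor otherwise.

**(R4)** Tester $k$ is *called* if all wall agents in her column adopted in period $t_r+k+2$. She is *active* if her signal is high and a private coin, with success probability $\mu_k$, succeeds. A called tester adopts in period $t_r+k+3$ if she is active or if tester $k-1$ adopted in the preceding period.

**(R5)** A called tester who did not adopt under (R4) adopts one period after her right neighbor. So does the buffer.

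A round that begins *passes* if some tester is active, and *fails* otherwise. When it passes, the next gate adopts on schedule, and all its testers and its buffer adopt. If (R5) is still running in period $T_0$, rule (R6) below completes it, and we count those adoptions under (R5). The station *announces* if one of its two final gates adopts in period $T_0$.

The *outcome* of a station records the seeds' actions under (R1) and, if a test begins, the round in which it fails or the fact that it announces. The *footprint* is the set of agents who adopt under (R1)–(R5). It is determined by the outcome and meets each lane in an interval. It misses every lane that is neither $o$ nor adjacent to $o$.

Let $Z_r$ be the event that gate $r$ of the right half adopts in period $t_r$. Put
$$K_r=\Lambda(Z_r),\qquad K=K_{R+1},\qquad \lambda_k=\gamma(\mu_k).$$
Then $K_1=\alpha^2$, and failure in round $r$ has likelihood ratio
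$$f_r=K_r\prod_{k=1}^{n_r}\lambda_k .$$
A tester is *sure* if $\mu_k=1$, and a *mixer* otherwise. We suppress the round in the notation for testers.

**Lemma 1.** *One can choose the rounds and the set of mixers so that $n_1=3$, the first three testers and the last tester of every round are sure, and the following holds. For every $\varepsilon$ and every assignment of numbers $\xi_k\in[-\omega,\omega]$ to the mixers, there are mixing probabilities $\mu_k\in(0,1)$, continuous in $(\varepsilon,\xi)$, such that*
$$\alpha f_r/\lambda_k=\kappa+\xi_k\quad\text{for each mixer $k$ of round $r$},\tag{1}$$
$$1\le\alpha f_r\le\kappa-\omega\quad\text{for all }r,\tag{2}$$
$$6M^2\le\log_\alpha K=O(M^2).\tag{3}$$

*Proof.* While $K_r<\alpha^4$, use $n_r=\lfloor\log_\alpha K_r\rfloor+1\in\{3,4\}$ sure testers. Each such round multiplies $K_r$ by one of two constants greater than one. There are thus finitely many of these rounds, and they depend only on $q$. They have $1/\alpha\le f_r<1$, which gives (2) because $\kappa-\omega$ is close to $\alpha$.

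Each later round has three sure testers, then $m=M^3$ mixers, and then one sure tester. For its mixers put
$$y_k=-\log\lambda_k,\qquad x_k=\log\frac{K_r}{\alpha^3(\kappa+\xi_k)}.$$
Condition (1) says that $\sum_{j\ne k}y_j=x_k$. The solution is
$$y_k=\frac{1}{m-1}\sum_jx_j-x_k=\frac1{m-1}\log\frac{K_r}{\alpha^3\kappa}+O(\omega).$$
The last logarithm is at least $\log(\alpha/\kappa)\ge d\varepsilon_-$. As long as $\log K_r=O(M^2)$, each $y_k$ is therefore at least a constant times $M^{-3}$ and at most $O(1/M)$. This determines $\mu_k\in(0,1)$, and $\alpha f_r=(\kappa+\xi_k)e^{-y_k}$ satisfies (2).

It remains to control $K_r$. Let $S_\theta$ be the probability in state $\theta$ that no tester of the round is active. For $\mu\in(0,1]$, the ratio $\log(1-\mu q)/\log(1-\mu\bar q)$ lies in a compact subinterval of $(1,\infty)$. Hence so does $\log S_H/\log S_L$. Since $S_L/S_H=K_r/f_r$, it follows that $\log(1/S_L)$ is within constant factors of $\log K_r$. Moreover,
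$$K_{r+1}/K_r-1=(S_L-S_H)/(1-S_L)$$
is within constant factors of $S_L$. So there are constants $c_1\ge1\ge c_2>0$ and $c_3$, depending only on $q$, with
$$K_r^{-c_1}\le K_{r+1}/K_r-1\le c_3K_r^{-c_2}.$$
Each round increases $K_r^{c_1}$ by at least one and $K_r^{c_2}$ by at most $c_3$. Use $\lceil\alpha^{6c_1M^2}\rceil$ such rounds. By induction $\log K_r=O(M^2)$ throughout, and (3) holds. ∎

Every outcome has likelihood ratio at least $1/\alpha$. Indeed, the outcomes in which no test begins have ratios $\gamma(\varepsilon)^2$, $1$ and $\alpha^2$, and the others have ratios $f_r$ and $K$.

Since $f_r<1$, the sequence $\Delta(Z_r)$ increases. Direct computation gives $\Delta(Z_1)=\varepsilon(1-\varepsilon)d$ and $\Delta(Z_2)=(1+q^2\bar q^2)\Delta(Z_1)$. Let $c_0=q^2\bar q^2/2$, and let $h=2\mathbb P_H[Z_{R+1}]$ be the probability that a station announces in state $H$. Then
$$\Delta(Z_r)\ge\varepsilon(1-\varepsilon)d,\qquad \Delta(Z_{R+1})\ge(1+c_0)d\varepsilon,\qquad 2(1+c_0)d\varepsilon\le h\le2\varepsilon.\tag{4}$$

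## Appendix B. The spread of announcements

### B.1 Deadlines

Let $\ell$ be a multiple of 4, chosen so that $\delta^\ell\to e^{-\rho}$ as $\delta\to1$. Give agent $(x,y)$ the *position*
$$z=a=\frac{x-\frac12}{\ell}\quad(\nu=1),\qquad z=(a,b)=\Big(\frac{x-\frac12+y}{\ell},\frac{x-\frac12-y}{\ell}\Big)\quad(\nu=2).$$
Place a translate of the station at each position in $\mathbb Z^\nu$. *Scaled distance* means sup-norm distance between positions. Graph distance is $\ell$ times scaled distance, up to a bounded error. At most $5M^2$ stations lie within scaled distance $M+1$ of any agent.

Let $A$ and $B$ be the distances of $a$ and $b$ from the integers, with $B=1/2$ when $\nu=1$. Agent $i$'s *deadline* is
$$T_i=\begin{cases}(M+\frac7{16})\ell&\text{if }A+B<\frac38,\\[2pt](M+\frac3{16})\ell&\text{if }A+B\ge\frac38\text{ and }\min(A,B)<\frac18,\\[2pt](M+\frac1{16})\ell&\text{otherwise.}\end{cases}$$
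Let $T^*$ be the largest deadline. Agents with earlier deadlines are far from all stations. The remaining rules are these.

**(R6)** For $T_0<t\le T_i$, agent $i$ adopts in period $t$ if and only if a neighbor adopted in period $t-1$.

**(R7)** For $T_i<t\le T^*$, she may adopt only if some neighbor has already adopted, and every neighbor $j$ with $T_j\ge t$ has already adopted.

For an agent $i$ outside the footprints, consider paths that start at an announcing final gate, end at $i$, and otherwise avoid the footprints. Let $\sigma_i$ be $T_0$ plus the length of the shortest one. This is when she would adopt if (R6) applied forever.

By the shape of the footprints, each can be bypassed with a bounded detour. So an announcement from scaled distance $s\le M+1$ has arrival time within $C$ of $s\ell$. More distant announcements arrive after $T^*$.

**Lemma 2.** *(a) $\sigma_i\notin(T_i-\ell/20,\,T_i]$. (b) If $i$ and $j$ are neighbors and $T_j<\sigma_j\le T_i$, then $\sigma_i<\sigma_j$.*

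*Proof.* (a) The scaled distance from $i$ to any station is congruent modulo one to $\pm A$ or $\pm B$. In each of the three cases it differs from $T_i/\ell$ by at least $1/16$. Since $C/\ell\to0$, the claim follows.

(b) Consider a station that attains $\sigma_j$. Let $P$ be the column of $i$ if $\nu=1$. If $\nu=2$, let $P$ be the lattice line through $i$ perpendicular to the edge $ij$. It suffices to show that $P$ avoids all stations and that this station is closer to $i$ than to $j$. For then every path from the station to $j$ meets $P$, and rerouting it within $P$ gives a shorter path to $i$.

Suppose first that $T_i=(M+\frac3{16})\ell$. Up to exchanging $a$ and $b$, the step from $j$ to $i$ decreases $A$, with $A=\frac18+o(1)$ and $B\ge\frac14-o(1)$. The station's scaled distance lies in $[M+\frac1{16},M+\frac3{16}]$, up to $o(1)$. It must therefore equal $M+A$, with the other coordinate difference well below it, and so it decreases along the step.

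If $\nu=1$, the column $P$ is far from the stations. If $\nu=2$, the horizontal and vertical offsets of $i$ from her nearest station are $(B\pm A)\ell/2$. These lie between $\ell/16$ and $5\ell/16$, up to $o(\ell)$. Offsets between stations are multiples of $\ell/2$, so $P$ avoids them all.

Suppose now that $T_i=(M+\frac7{16})\ell$, so that $\nu=2$. The region $A+B<\frac38$ consists of axis-parallel squares of half-side $3\ell/16$ around the stations. The line $P$ runs along a side of one of them, and so avoids all stations. The step from $j$ to $i$ decreases $A+B$. It hence decreases each of $A,B$ that exceeds $1/\ell$. The station's scaled distance lies in $[M+\frac1{16},M+\frac7{16}]$, up to $o(1)$. Any coordinate difference in this range equals $M+A$ or $M+B$, and decreases along the step. So the distance decreases. ∎

**Lemma 3.** *Suppose that agents obey (R1)–(R7).*

*(a) An agent $i$ outside the footprints does not adopt in any period $t\le T^*$ with $t<\sigma_i$. She adopts in period $\sigma_i$ if $\sigma_i\le T_i$.*

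*(b) Whenever (R7) prevents an agent from adopting, none of her neighbors has adopted.*

*(c) Suppose instead that one agent $i$ never adopts. What she sees up to period $T_i$ is determined by play at her nearest station and by the list $Y$ of outcomes of the other stations within scaled distance $M+1$.*

*Proof.* (a) Up to $T^*$, every adoption outside the footprints ends a chain of successive adoptions that starts with an announcement. This gives the first claim. For the second, use induction on $\sigma_i$, and let $j$ precede $i$ on a shortest path. By Lemma 2(b), $j$ is reached by her deadline. So she adopts in period $\sigma_i-1$, and $i$ follows.

(b) Suppose that $j$ has not adopted before period $t\in(T_j,T^*]$, but that some neighbor has. By (a), $T_j<\sigma_j\le t$. Every neighbor $i$ with $T_i\ge t$ then has $\sigma_i<t$ by Lemma 2(b), and has adopted by (a).

(c) Consider an agent who has not adopted and whose deadline has not passed. By (R7), she has seen no neighbor adopt after that neighbor's deadline. By induction, the adoptions that agents make by their deadlines are determined by (R1)–(R6), and these are the only ones that $i$ sees.

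Other stations matter only through their outcomes, since the testers and buffer of a passed round have no neighbors outside the footprint. Finally, influence travels at most one edge per period. ∎

### B.2 Waiting times are nearly the same everywhere

Let $\chi=-\log(1-h)$, which is of order $\rho^\nu$ by (4). Let $N_z(t)$ count the stations within scaled distance $t$ of $z$, and put
$$\Phi(z)=\int_0^\infty\rho\, e^{-\rho t-\chi N_z(t)}\,dt.$$
If $D_z$ is the scaled distance from $z$ to the nearest announcing station, then $\mathbb E_H[e^{-\rho D_z}]=1-\Phi(z)$. Let $D$ be the scaled distance from a station to the nearest *other* announcing station, and put $\beta=\mathbb E_H[e^{-\rho D}]$. Then
$$1-\beta=e^{\chi}\,\Phi(0).\tag{5}$$

**Lemma 4.** *Uniformly in $z$, we have $\Phi(z)\le\big(1+\chi/2+O(\rho\chi)\big)\Phi(0)$.*

*Proof.* Let $\psi(t)=\frac12-(t-\lfloor t\rfloor)$ and $e_a(t)=\psi(t+a)+\psi(t-a)$. The number of integers within distance $t$ of $a$ is $2t+e_a(t)$. Write $\langle e\rangle$ for the mean of a bounded function $e$ of period one, so that $\langle e_a\rangle=0$. For smooth, rapidly decaying $w$, integration by parts gives
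$$\Big|\int_0^\infty we-\langle e\rangle\int_0^\infty w\Big|\le2\|e\|_\infty\int_0^\infty|w'|.\tag{6}$$
Take $w(t)=\rho e^{-\rho t-\chi(2t)^\nu}$. Its integral is of order one. For $\nu=1$, (6) gives $\Phi(z)=\int w+O(\rho\chi)$, which suffices.

For $\nu=2$ we have $N_z=(2t+e_a)(2t+e_b)$. Since $\chi$ is of order $\rho^2$, Taylor expansion gives
$$\Phi(z)=\int w\,\Big[1-2\chi t(e_a+e_b)-\chi e_ae_b+2\chi^2t^2(e_a+e_b)^2\Big]+O(\rho^3).$$
For the second term, integrate by parts and apply (6) to the weight $(tw)'$ and the periodic primitive of $e_a+e_b$. As $\int(tw)'=0$ and $\int|(tw)''|=O(\rho)$, this term is $O(\rho^3)$. Applying (6) to the remaining terms yields
$$\frac{\Phi(z)}{\int w}=1+\chi\Big[\frac\vartheta2\big(\langle e_a^2\rangle+\langle e_b^2\rangle\big)-(1-\vartheta)\langle e_ae_b\rangle\Big]+O(\rho^3),\qquad\vartheta=\frac{4\chi\int t^2w}{\int w}.$$
Here $0\le\vartheta\le\frac12$, because $\int w=\int t(\rho+8\chi t)w$.

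For $s\in[0,1]$, the mean of $\psi(t)\psi(t+s)$ is $\frac12(s^2-s+\frac16)$, which lies in $[-\frac1{24},\frac1{12}]$. So each of the three means in the bracket lies in $[-\frac16,\frac13]$, and each equals $\frac13$ at $z=0$. The bracket thus exceeds its value at $z=0$ by at most $\frac12$. ∎

## Appendix C. The value of waiting

Fix an agent $i$, and let the others obey the rules. When studying her incentives, we let events refer to the play in which she never adopts. This agrees with actual play until she adopts.

Her pure strategies are the stopping times $\tau$ of her observations in this play. Omitting a factor $\frac12$, her payoff on an event $E$ is
$$U(\tau;E)=\mathbb E_H[\delta^\tau\mathbf 1_E]-\mathbb E_L[\delta^\tau\mathbf 1_E].$$

A *cell* is an event $E$ with $\Lambda(E)\ge\alpha^{-2}$ that has two properties:

- It is determined by her signal and by the signals and coins at her nearest station.
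- On $E$ her signal is constant, and all that she sees up to $T_i$ is a function of the list $Y$ of Lemma 3(c).

In particular, when the rules let her stay out of the footprint, fixing her signal and the outcome of her nearest station gives a cell.

**Lemma 5.** *Let $E$ be a cell.*

*(a) Let $E'=E\cap\{Y=y\}$, where either $y$ includes an announcement or $\Lambda(E)\ge K/\alpha$. If $t\le T_i-\ell/20$ and $\tau\ge t$ on $E'$, then $U(\tau;E')\le\delta^t\Delta(E')$.*

*(b) Let $i$ be a member, and suppose that on $E$ no announcement of her own station reaches her. If $t\le C$ and $\tau\ge t$ on $E$, then*
$$U(\tau;E)\le\max\big\{\delta^t\Delta(E),\ \mathbb P_H[E]\,(\beta+O(\zeta))\big\}.$$

*(c) If, in (b), she obeys the rules and stays out of the footprint, her payoff on $E$ is $\mathbb P_H[E](\beta+O(\zeta))$. A non-member at position $z$ who obeys the rules earns $\mathbb P_H[V](1-\Phi(z)+O(\zeta))$ on the event $V$ that her signal takes a given value.*

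*Proof.* (a) Stations are independent given the state, so (3) gives $\Lambda(E')\ge\alpha^{M^2-2}$. On $E'$, either $\tau$ is constant or $\tau>T_i$. In the first case the claim follows from $\Delta(E')>0$. In the second, the payoff is at most $\delta^{t+\ell/20}\mathbb P_H[E']$. This is at most $\delta^t\Delta(E')$ for large $M$, because $\delta^{\ell/20}\to e^{-\rho/20}<1$.

(b) Until period $\min(D\ell-C,M\ell)$, what she sees on $E$ does not depend on $Y$. Let $s$ be the value of $\tau$ on $E$ when $Y$ includes no announcement, and set $s=\infty$ if $\tau$ then exceeds $M\ell$.

Suppose that $s\le M\ell$. Then $\tau=s$ on $E_0=E\cap\{D\ell-C\ge s\}$. By (a), the payoff on $E\setminus E_0$ is at most $\delta^t\Delta(E\setminus E_0)$. If $\Delta(E_0)\ge0$, the total is therefore at most $\delta^t\Delta(E)$.

If $\Delta(E_0)<0$, discard $E_0$, which contributes negatively. On the rest of $E$ we have $\tau\ge\min(D\ell-C,M\ell)$. The same inequality holds on all of $E$ when $s=\infty$. In both cases, ignoring the losses in state $L$ gives the second bound.

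(c) Apply Lemma 3(a) and the estimate of arrival times. Adoptions after period $M\ell$ contribute $O(\zeta)$. In state $L$, a station within range announces with probability at most $5M^2/K=O(\zeta)$. The errors from replacing $\delta^{s\ell\pm C}$ by $e^{-\rho s}$, for $s\le M+1$, vanish as $\delta\to1$. ∎

## Appendix D. Proof of Theorems 1 and 2

A *view* of agent $i$ in period $t$ is an event of positive probability that specifies her signal and all she has seen before $t$. There are two kinds of *mixing view*. One is that of a seed with a high signal in period 0. The other is that of a mixer with a high signal who has just been called and whose left neighbor has not adopted.

### Step 1. Completing the strategies

A *plan* is a probability distribution over pure strategies for the periods after the deadline that obey (R7). Plans form a compact convex set in the weak topology.

The translations between stations and the reflection $x\mapsto1-x$ generate a group that preserves the rules. It acts freely on the agents, with finitely many orbits. Choose a plan for one representative of each orbit and copy it along the orbit. These plans, together with $(\varepsilon,\xi)$, determine a strategy profile. Payoffs are continuous in these data, because of discounting and the finite speed of influence. They are affine in an agent's own plan.

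At a mixing view, let $\Gamma$ be the payoff from adopting minus the payoff from waiting and then following the profile. Let $E$ be the part of the view on which the other seed does not adopt in period 0 (for a seed), or no other tester of the round is active (for a mixer). This is a cell. Its likelihood ratio is $\kappa$ for a seed and, by (1), $\kappa+\xi_k$ for mixer $k$.

On the rest of the view she adopts by period $C$ even if she waits now. Since $\mathbb P_L[E]$ is bounded below independently of $\delta$, Lemma 5(c) gives
$$\Gamma=\mathbb P_L[E]\,\big(\Lambda(E)(1-\beta)-1+O(\zeta)\big).\tag{7}$$

If $\rho\to0$ with $h/\rho^\nu\to c$, then $1-\beta\to\int_0^\infty e^{-s-c(2s)^\nu}ds$. This limit decreases from one to zero as $c$ runs from $0$ to $\infty$. By (4), we can therefore choose $c_\pm$, depending only on $q$, so that the seeds have $\Gamma>0$ whenever $\varepsilon=\varepsilon_-$ and $\Gamma<0$ whenever $\varepsilon=\varepsilon_+$.

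Define a correspondence as follows.

- Each representative's plan goes to the set of her optimal plans.
- The parameter $\varepsilon$ goes to $\varepsilon_+$ if the seeds have $\Gamma>0$, and to $\varepsilon_-$ if $\Gamma<0$.
- The parameter $\xi_k$ goes to $-\omega$ if mixer $k$ has $\Gamma>0$, and to $\omega$ if $\Gamma<0$.
- A parameter whose $\Gamma$ is zero goes to its whole interval.

A correspondence from a nonempty compact convex subset of a locally convex Hausdorff space to itself has a fixed point if it has a closed graph and nonempty convex values (Glicksberg, 1952). Ours satisfies these conditions. Fix such a point.

By the choice of $c_\pm$, the seeds have $\Gamma=0$. Hence
$$\kappa(1-\beta)=1+O(\zeta).\tag{8}$$
As $\zeta=o(\omega)$, equations (7) and (8) show that mixer $k$'s $\Gamma$ has the sign of $\xi_k$ when $\xi_k=\pm\omega$. So $\Gamma=0$ for every mixer too.

We claim that this profile is an equilibrium. Agents are indifferent at mixing views. Once an agent is past her deadline and (R7) allows her to adopt, she is never restricted again, so her plan is optimal from then on. It remains to check the following at the views that she reaches while obeying the rules.

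- Where the rules require adoption, no later stopping time is better.
- Where they require waiting, immediate adoption is no better than her strategy.

These conditions suffice, by comparing any stopping time with her strategy at the first view where the two differ.

### Step 2. Required adoptions are optimal

*Following an announcement.* Split her view according to the outcome of her nearest station and the value of $Y$. Each part includes an announcement, so Lemmas 2(a) and 5(a) apply.

By (8), $\beta=1-1/\kappa+O(\zeta)$. This is below $1-1/\alpha$ by a margin that does not depend on $M$. Hence *on any cell as in Lemma 5(b) with likelihood ratio at least $\alpha$, immediate adoption is optimal.* We use this for (R1)–(R4).

*Seeds in period 1, and gates.* The likelihood ratio is $\alpha^2$ for a seed and at least $K_r/\alpha\ge\alpha$ for a gate. If the agent never adopts, the test goes no further. So her view is such a cell.

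*Wall agents.* The likelihood ratio is again at least $K_r/\alpha$. If she never adopts, the wall stops in her lane. No tester in her column or beyond is called, and the next gate does not adopt. The other wall agents ignore their signals. Any called testers lie in a dead end behind an uncalled one, and do not affect what she sees. So her view is such a cell.

*Testers, under (R4).* Split tester $k$'s view according to the position of the first active tester on her right, or the absence of one. If there is none and she never adopts, the test stops. If there is one, her right neighbor adopts in a determined period, after which she is sealed in and sees nothing until her deadline. Each part is therefore a cell as in Lemma 5(b), provided that its likelihood ratio is large enough.

The testers on her right contribute a factor of at least $\prod_{j>k}\lambda_j$ to this ratio. Her own signal and what she knows about the testers on her left contribute at least $\alpha^2\prod_{j\le k}\lambda_j$. To see this, consider three cases.

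- If she is a sure tester with a high signal and nobody on her left is active, there is equality.
- If $k=2$ and the first tester is active, the contribution is at least $\alpha\cdot\alpha^{-1}=\alpha^2\lambda_1\lambda_2$.
- If $k\ge3$ and somebody on her left is active, the contribution is at least $1/\alpha$, while $\prod_{j\le k}\lambda_j\le\alpha^{-3}$.

So each part has likelihood ratio at least $\alpha^2f_r$, which is at least $\alpha$ by (2).

*Testers and buffers, under (R5).* The time at which her right neighbor adopts reveals the first active tester $j$. Since the last tester is sure, tester $k$ has likelihood ratio at least
$$K_r\prod_{k'<j,\ k'\ne k}\lambda_{k'}\ \ge\ \alpha f_r/\lambda_k\ \ge\ \kappa-\omega.$$
This is bounded away from one. She would see nothing more before period $M\ell$, so adopting now is optimal. A buffer has likelihood ratio at least $\alpha f_r\ge1$, and all her neighbors have adopted, so the same is true for her.

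In particular, every required adoption takes place at a view with $\Delta\ge0$. Continuation values are therefore nonnegative, as never adopting after the deadline is an available plan.

### Step 3. Required waiting is optimal

We first observe that *waiting remains optimal during a silence*. Suppose that waiting at a view $V$ in period $s$ is worth at least $\delta^s\Delta(V)$. Suppose also that, until her deadline, the rules make her adopt as soon as she sees a new adoption.

Let $V_t\subseteq V$ be the view in period $t\le T_i$ in which she has seen nothing new. Her payoff on $V\setminus V_t$ is at most $\delta^s\Delta(V\setminus V_t)$. So her payoff on $V_t$ is at least $\delta^s\Delta(V_t)$. It is also nonnegative, and hence at least $\delta^t\Delta(V_t)$.

This observation covers an agent who has waited at a mixing view, up to her deadline. We turn to the other cases.

*Non-members.* By Lemma 4 and equations (4), (5) and (8),
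$$\alpha\Phi(z)\le1+d\varepsilon-\chi/2+O(\rho\varepsilon)+O(\zeta)\le1-c_0d\varepsilon/2.\tag{9}$$
Adopting in period 0 yields at most $\mathbb P_H[V](1-1/\alpha)$. By (9) and Lemma 5(c), waiting is better. The observation extends this to her deadline.

*Members.* By symmetry, consider the right half. Call a view in period $C$ *final* if the rules have her wait through period $C$ and she has passed no mixing view. On a final view her station has not announced. We claim that every final view $E$ satisfies
$$\Lambda(E)\le\kappa-\omega.\tag{10}$$

For a seed, such a view includes a low signal, so $\Lambda(E)\le1$. A called tester also has a low signal, and her round has failed, so $\Lambda(E)\le f_r$. For any other member, her own signal contributes a conditionally independent factor of at most $\alpha$. What she has seen falls into one of three cases.

1. *She saw $v_1$ adopt in period 0.* She then knows only this and that the left half did not announce. By (4), this event has $\Delta\le-c_0d\varepsilon$. Its probability in state $L$ is at most $\varepsilon$, so its likelihood ratio is at most $1-c_0d$.

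2. *She saw no adoption.* If she is adjacent to $v_1$, this rules out exactly $Z_1$ and the event that $v_1$ adopts in period 0. Otherwise it rules out exactly some $Z_r$ and an announcement by the left half. In both cases the two events are disjoint, so by (4) their union has $\Delta\ge2\varepsilon(1-\varepsilon)d$. The likelihood ratio of the complement is at most $1-2\varepsilon(1-\varepsilon)d$. This is below $\gamma(\varepsilon)$ by a margin of order $\varepsilon$.

3. *She saw some other adoption.* What she has seen is then a union of failure outcomes, and (2) applies.

This proves (10). By (8) and Lemma 5(c), on each final view $E$ her strategy earns more than $\Delta(E)$ by at least a constant times $\omega\,\mathbb P_L[E]$.

Now let $V$ be a view in a period $t\le C$ at which she must wait and has passed no mixing view. Then $V$ contains a final view, for the following reasons. If she has seen nothing, it is possible that neither seed adopted. If she has seen only a period 0 adoption, it is possible that the other seed has a low signal. Otherwise she has seen no tester adopt and no announcement, since either would make her adopt. It is then possible that the last round she knows to have begun fails.

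On the part of $V$ outside the final views, she adopts by period $C$. Here we may let her adopt at any mixing view, since she is indifferent there. Her loss on this part, relative to adopting now, is $O(1-\delta^C)$. The gain on the final views is bounded below independently of $\delta$. So waiting is optimal for $\delta$ close to one. The observation extends this from period $C$ to her deadline.

*After the deadline.* By Lemma 3(b), an agent who is restricted by (R7) has seen no adoption. In state $H$ this has probability at most $(1-h)^M$, since at least $M$ stations lie within scaled distance $M-1$. In state $L$ it has probability at least $1-5M^2/K$. So adopting has a negative payoff.

This completes the proof that the profile is an equilibrium.

### Step 4. Accuracy

In equilibrium an agent adopts only when she considers $H$ at least as likely as $L$. Thus $\mathbb P_L[\tau_i=t]\le\mathbb P_H[\tau_i=t]$ for every finite $t$, as noted by HPT. By Lemma 3(a),
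$$2(1-p_i)\le\mathbb P_H[\tau_i>M\ell]+\mathbb P_L[\tau_i\le M\ell]\le(1-h)^M+2\varepsilon+5M^2/K.$$
The term $2\varepsilon$ bounds the probability that she lies in a footprint. For small $\rho$ and then large $M$, the right side is below $2\eta$ for every $i$. This proves Theorems 1 and 2. ∎

A false announcement by her nearest station makes $i$ adopt, so $1-p_i\ge h/(2K)$. By (3) and (4), this is bounded below independently of $\delta$, as claimed after Theorem 2.

## Appendix E. Proof of Theorem 3

In any equilibrium some agent adopts in period 0 with positive probability, as HPT observe. Indeed, it is not an equilibrium for nobody ever to adopt, and an agent who adopts in the first period in which anyone does has learned nothing by waiting.

That agent adopts in period 0 only with a high signal. Her value given a high signal is therefore $q-\bar q=d$. Let $a_\theta$ be the expectation of $\delta^\tau$ in state $\theta$ under the strategy she uses after a low signal. She could use this strategy after a high signal too, so $qa_H-\bar qa_L\le d$. Her value given a low signal is thus
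$$\bar qa_H-qa_L\le\frac{\bar q}{q}\,(qa_H-\bar qa_L)\le\frac{\bar q}{q}\,d.$$
Averaging over her two equally likely signals bounds her utility by $d/(2q)=(2q-1)/(2q)$.

In the equilibrium of Appendix D, Lemma 3(a) and (9) give, for every agent,
$$\mathbb E_H[\delta^{\tau_i}]\ge1-\Phi(z)-O(\zeta)\ge1-1/\alpha=d/q.$$
Also $\mathbb E_L[\delta^{\tau_i}]\le2(1-p_i)\le2\eta$. Her expected utility is therefore at least $d/(2q)-\eta$. ∎
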